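\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf On the limit points of augmented Lagrangian multipliers when misspecified constraints are learnt from streaming data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inexact augmented Lagrangian scheme of Ahmadi, Aybat and Shanbhag when the unknown parameter is learnt from a stream of noisy observations and the Lagrange multipliers of the true problem form a polytope $\Lambda$. Under stochastic gradient learning with steps $k^{-\gamma}$, the primal iterates converge, while the set of limit points of the multipliers is almost surely the union of the faces of $\Lambda$ of dimension at most $\lfloor 6/\gamma\rfloor-4$. Under sample means it is the $2$-skeleton of $\Lambda$. The averaged multipliers converge to a Steiner point of $\Lambda$ if $\gamma<1$. Under sample means they accumulate at every point of $\Lambda$ and obey a generalized arcsine law.
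\end{abstract}

\section{Introduction}
Consider the family of convex programs
\begin{equation}
\min_{x\in X}\ f(x;\theta)\quad\text{subject to}\quad h(x;\theta)\triangleq A(\theta)x+b(\theta)\le 0, \tag{$\mathcal C(\theta)$}
\end{equation}
where $X\subset\R^n$, there are $m$ constraints, and $\theta\in\Theta\subset\R^d$. The problem of interest is $\mathcal C(\theta^*)$, but $\theta^*$ is seen only through estimates $\theta_k\to\theta^*$. Ahmadi, Aybat and Shanbhag~\cite{AAS} proposed taking one inexact augmented Lagrangian step, with a constant penalty, for each new estimate. This produces decisions $x_k$, multipliers $\lambda_k$ and averages $\bar\lambda_k\triangleq\frac1k\sum_{i=1}^k\lambda_i$.

The first motivation given in~\cite{AAS} is streaming data, yet the analysis assumes that $\theta_k$ converges linearly. Estimates built from noisy observations have errors of order $k^{-1/2}$ or larger. These errors are not summable, and the multiplier update adds them up. If the multiplier set $\Lambda$ of $\mathcal C(\theta^*)$ is not a singleton, as is common in degenerate resource allocation problems, the dual function exerts no restoring force along $\Lambda$. We therefore ask: \emph{which multipliers, or prices, does the scheme produce when it runs on streaming data?} Three lines of work bear on this question.

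\smallskip\noindent{\bf Simultaneous schemes with fast learning.} Rates for suboptimality and infeasibility under linearly convergent learning are given in~\cite{AAS} and, for conic programs, in~\cite{AAS2}. Dey et al.~\cite{Dey} treat variational inequalities with nonlinear constraints, and also require summable learning errors.

\smallskip\noindent{\bf Simultaneous schemes with diminishing steps.} Jiang and Shanbhag~\cite{JS} couple stochastic approximation schemes for learning and for optimization. Liu et al.~\cite{Liu} combine an augmented primal--dual iteration with recursive constraint estimates, and prove almost sure convergence to a single KKT point even if multipliers are not unique. Their dual steps vanish faster than their learning steps, whereas the dual step in~\cite{AAS} is constant.

\smallskip\noindent{\bf Sequential approaches.} If $\mathcal C(\theta_k)$ is solved exactly, sensitivity analysis shows that, to first order, the perturbation selects a multiplier by maximizing a linear function over $\Lambda$~\cite{BS}. Limit laws for estimated programs appear in~\cite{Shapiro} and, for degenerate linear programs, in~\cite{KMZ}. They describe one large sample size and not the path of an algorithm.

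\smallskip
We determine the asymptotic behavior of the path. Let the learning scheme use steps $k^{-\gamma}$ with $0<\gamma\le1$; sample means correspond to $\gamma=1$. Our main result is that, almost surely,
\[
\{\text{limit points of }\lambda_k\}=\bigcup\big\{F:\ F\text{ is a face of }\Lambda,\ \dim F\le\lfloor 6/\gamma\rfloor-4\big\}.
\]
This set does not depend on the penalty, the starting point or the noise level. We also show that $\bar\lambda_k$ converges to an explicit deterministic multiplier if $\gamma<1$, but fails to converge under the more accurate sample means. To our knowledge these questions have not been considered before.

As an example, minimize $\frac12(x-1)^2$ over $[-2,2]$ subject to $x\le[\theta]_i$ for $i=1,\dots,m$, with $\theta^*=0$. Then $\Lambda$ is the unit simplex. If $\theta^*$ is learnt by sample means, the limit points of $\lambda_k$ are exactly the probability vectors with at most \emph{three} nonzero entries. With learning steps $k^{-2/3}$, three becomes six.

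Section~\ref{sec:pre} contains the assumptions and the facts needed about learning. Section~\ref{sec:main} proves the main statements, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We write $\Pi_S$, $d_S$ and $N_S$ for the projection onto, the distance to and the normal cone of a convex set $S$. Gradients of $f$ are taken in $x$. The positive constants $c,C$ may change from line to line, and in pathwise arguments they may depend on the path. A polytope counts as one of its own faces. For $\rho>0$, let
\[
\cL_\rho(x,\lambda;\theta)\triangleq f(x;\theta)+\tfrac1{2\rho}\big(\|[\lambda+\rho h(x;\theta)]_+\|^2-\|\lambda\|^2\big),\qquad
g_\rho(\lambda;\theta)\triangleq\min_{x\in X}\cL_\rho(x,\lambda;\theta).
\]

\begin{assumption}\label{as:1}
\begin{enumerate}
\item[]
\item[(i)] $X$ is a polytope, and $\Theta$ is convex and compact with $\theta^*$ in its interior. The function $f$ is continuous, and is convex and differentiable in $x$. Its gradient $\nabla f$ is Lipschitz on $X\times\Theta$. The maps $A(\cdot)$ and $b(\cdot)$ have Lipschitz derivatives.
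\item[(ii)] Some $\hat x\in X$ satisfies $h(\hat x;\theta^*)<0$.
\item[(iii)] $\mathcal C(\theta^*)$ has a solution $x^*$ such that $f(x;\theta^*)\ge f(x^*;\theta^*)+c\|x-x^*\|^2$ for all feasible $x$.
\item[(iv)] The multiplier set $\Lambda$ of $\mathcal C(\theta^*)$ is not a singleton. With $J\triangleq D_\theta h(x^*;\theta^*)$, the matrix $J^\top$ is injective on $V\triangleq\operatorname{span}(\Lambda-\Lambda)$.
\end{enumerate}
\end{assumption}

\noindent{\bf Remark:} By (i) and (ii), $\Lambda$ is a nonempty polytope; we denote its diameter by $D$. Condition (iii) holds for strongly convex objectives, and for linear and convex quadratic programs with a unique solution. The injectivity in (iv) holds whenever the entries of $b$ are among the coordinates of $\theta$. We assume more regularity than~\cite{AAS} in (i)--(iii), but we do not use its pseudo-Lipschitz condition on the Lagrangian minimizers.

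\smallskip
As in~\cite{AAS}, the learning scheme enters only through a condition on its errors. Fix $\gamma\in(0,1]$ and put
\[
\eta_k\triangleq k^{-\gamma},\qquad T_k\triangleq\lceil k^{2\gamma/3}\rceil,\qquad \eps_k\triangleq k^{-\gamma/2}\log k .
\]
Note that $T_k=o(k)$, $T_k^3\eta_k^2\to1$ and $\eps_k^2=o(1/T_k)$.

\begin{assumption}\label{as:2}
The estimates $\theta_k\in\Theta$ satisfy $\theta_k-\theta^*=e_k+o(k^{-2\gamma/3})$ almost surely, where
\begin{equation}\label{eq:e}
e_0=0,\qquad e_k=(I-\eta_kH)e_{k-1}+\eta_k\xi_k .
\end{equation}
Here the $\xi_k$ are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $H$ is symmetric with $H\succeq\kappa I$. We require $\kappa>0$, and $\kappa>2/3$ if $\gamma=1$.
\end{assumption}

The data need not be Gaussian, as Proposition~\ref{pr:learn} shows. We use two classical results to prove it.

\begin{lemma}\label{le:classic}
\begin{enumerate}
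\item[]
\item[(i)] {\rm(Chung's lemma; see~\cite{Chung,Fabian}.)} Let $c,\beta>0$, with $c>\beta$ if $\gamma=1$. If $0\le a_k\le(1-c\eta_k)a_{k-1}+O(\eta_kk^{-\beta})$ for large $k$, then $a_k=O(k^{-\beta})$. If real numbers satisfy $a_k=(1-(c+o(1))\eta_k)a_{k-1}+t\eta_kk^{-\beta}$, then $k^\beta a_k\to t/(c-\beta\mathbf 1_{\gamma=1})$.
\item[(ii)] {\rm(Einmahl~\cite{Ein87,Ein89}.)} Let $q\ge3$. Centered i.i.d.\ random vectors with a finite $q$th moment can be coupled with i.i.d.\ centered Gaussian vectors of the same covariance so that the $k$th partial sums differ by $o(k^{1/q})$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proposition}[\bf Admissible learning schemes]\label{pr:learn}
Let $\zeta_1,\zeta_2,\dots$ be i.i.d. On a suitable probability space, Assumption~\ref{as:2} holds in each of the following cases.
\begin{enumerate}
\item[(i)] {\rm Functions of sample means.} Here $\theta_k=\Pi_\Theta\psi(\frac1k\sum_{i\le k}\zeta_i)$, where $\E\|\zeta_1\|^3<\infty$, $\psi$ is $C^2$ near $\E\zeta_1$, $\psi(\E\zeta_1)=\theta^*$, and $\Sigma\triangleq\Cov(D\psi(\E\zeta_1)\zeta_1)\succ0$. In this case $\gamma=1$ and $H=I$.
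\item[(ii)] {\rm Stochastic gradient learning.} Here $\theta_k=\Pi_\Theta(\theta_{k-1}-\eta_kG(\theta_{k-1},\zeta_k))$, where $G$ is bounded and uniformly Lipschitz in $\theta$, $\E G(\theta,\zeta_1)=\nabla\ell(\theta)$, and $\Sigma\triangleq\Cov G(\theta^*,\zeta_1)\succ0$. The loss $\ell$ is minimized at $\theta^*$ and has a Lipschitz Hessian $\nabla^2\ell\succeq\kappa I$ on $\Theta$, with $\kappa$ as in Assumption~\ref{as:2}. In this case $H=\nabla^2\ell(\theta^*)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Taylor's theorem and the law of the iterated logarithm, $\theta_k-\theta^*$ is the mean of the first $k$ vectors $D\psi(\E\zeta_1)(\zeta_i-\E\zeta_1)$, up to $O(k^{-1}\log\log k)$. Apply Lemma~\ref{le:classic}(ii) with $q=3$.

(ii) Let $U_k=\|\theta_k-\theta^*\|^2$, and write $U_{k-1}+\Delta_k$ for the squared error before projection. Then $|\Delta_k|\le C(\eta_kU_{k-1}^{1/2}+\eta_k^2)$, and the conditional mean of $\Delta_k$ is at most $-2\kappa\eta_kU_{k-1}+C\eta_k^2$. For an integer $q\ge1$, expand $(U_{k-1}+\Delta_k)^q$ and take conditional means. This gives $(1-2q\kappa\eta_k)U_{k-1}^q$ plus terms bounded by $C\eta_kU_{k-1}^{q-s}\eta_k^s$ with $1\le s\le q$. By Young's inequality,
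\[
\E U_k^q\le(1-\tfrac32q\kappa\eta_k)\E U_{k-1}^q+C\eta_k^{q+1}.
\]
Hence $\E U_k^q=O(k^{-q\gamma})$ for every $q$. Fix $\beta\in(2\gamma/3,\gamma)$, with $\beta<\kappa$ if $\gamma=1$. By the Borel--Cantelli lemma, $U_k=O(k^{-\beta})$ almost surely, so the projection is eventually inactive.

Consequently $\theta_k-\theta^*-e_k$ obeys the linear recursion in~\eqref{eq:e} with $\xi_k$ replaced by $u_k^1+u_k^2+u_k^3$, where
\[
u_k^1=-G(\theta^*,\zeta_k)-\xi_k,\qquad u_k^2=G(\theta^*,\zeta_k)-G(\theta_{k-1},\zeta_k)+\nabla\ell(\theta_{k-1}),
\]
and $\|u_k^3\|\le CU_{k-1}$ for large $k$. We bound the response to each input separately. By Chung's lemma, $u^3$ and the initial condition contribute $O(k^{-\beta})$.

The $u_k^2$ are martingale differences with $\|u_k^2\|\le CU_{k-1}^{1/2}$. Put $\Phi_{k,l}\triangleq\prod_{i=l+1}^k(I-\eta_iH)$. By the Burkholder and Minkowski inequalities, the squared $L^{2q}$ norm of the response to $u^2$ is at most $C\sum_{i\le k}\|\Phi_{k,i}\|^2\eta_i^3$. This is $O(k^{-2\beta})$ by Chung's lemma. Taking $q$ large shows that the response is $o(k^{-2\gamma/3})$ almost surely.

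Finally, choose the $\xi_k$ by Lemma~\ref{le:classic}(ii) so that $R_k\triangleq\sum_{i\le k}u_i^1=o(k^{\gamma-\beta})$. Write the response to $u^1$ as $\eta_kR_k+a_k$. Since $\eta_{k-1}-\eta_k=O(\eta_k^2)$, we have $a_k=(I-\eta_kH)a_{k-1}+O(\eta_k^2\|R_{k-1}\|)$. So this response is also $O(k^{-\beta})$.
\end{proof}

We next collect properties of~\eqref{eq:e}. Let $\cF_l=\sigma(\xi_1,\dots,\xi_l)$. Given $\cF_l$, the vector $e_k$, $k>l$, is Gaussian with mean $\Phi_{k,l}e_l$ and covariance $\Gamma_{k,l}\triangleq\sum_{i=l+1}^k\eta_i^2\Phi_{k,i}\Sigma\Phi_{k,i}$. Fix $l_0\ge2$ with $\eta_{l_0}\|H\|\le\frac12$. Then
\begin{equation}\label{eq:Phi}
\|\Phi_{k,l}\|\le\exp\Big(-\kappa\sum_{i=l+1}^k\eta_i\Big)\qquad(k>l\ge l_0).
\end{equation}
Let $\Gamma\succ0$ solve $\tilde H\Gamma+\Gamma\tilde H=\Sigma$, where $\tilde H\triangleq H-\frac12\mathbf 1_{\gamma=1}I$.

\begin{lemma}\label{le:gauss}
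\begin{enumerate}
\item[]
\item[(i)] For each fixed $l\ge0$, we have $k^{\gamma}\Gamma_{k,l}\to\Gamma$ and $k^{\gamma/2}\Phi_{k,l}\to0$.
\item[(ii)] For $k>l\ge l_0$, we have $k^\gamma\Gamma_{k,l}\succeq c\min\{1,(k-l)k^{-\gamma}\}I$.
\item[(iii)] Almost surely, $e_k=O(\eps_k)$ and, uniformly in $0\le i\le2T_k$,
\[
e_{k+i}-e_k=\sum_{s=k+1}^{k+i}\eta_s\xi_s+o(1/T_k)=O(T_k^{-1}\log k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Chung's lemma with $\beta=\gamma$ to the entries of $\Gamma_{k,l}$ in an eigenbasis of $H$. The second claim follows from~\eqref{eq:Phi}.

(ii) At least $\min\{k-l,k^\gamma/2\}$ indices $i\in(l,k]$ satisfy $k-i<k^\gamma/2$. Each has $i>k/2$, so $\sum_{s=i+1}^k\eta_s\le1$ and $\Phi_{k,i}\succeq e^{-2\|H\|}I$. Each therefore contributes at least $c\eta_k^2I$ to $\Gamma_{k,l}$.

(iii) The vector $e_k$ and the displayed sums are centered Gaussian, with covariances $O(k^{-\gamma})$ and $O(T_k\eta_k^2)=O(T_k^{-2})$ respectively. Gaussian tail bounds and the Borel--Cantelli lemma give their almost sure orders. The remaining drift terms sum to $O(T_k\eta_k\eps_k)=O(k^{-5\gamma/6}\log k)=o(1/T_k)$.
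\end{proof}

The scheme of~\cite{AAS}, with an arbitrary starting point, is the following.

\medskip\noindent\fbox{\parbox{0.97\linewidth}{{\bf Algorithm 1.} Choose $\lambda_0\in\R^m_+$ and $\rho>0$. For $k\ge0$:\\
(1) choose $x_k\in X$ with $\cL_\rho(x_k,\lambda_k;\theta_k)\le g_\rho(\lambda_k;\theta_k)+\alpha_k$;\\
(2) set $\lambda_{k+1}=[\lambda_k+\rho h(x_k;\theta_k)]_+$.}}

\begin{assumption}\label{as:3}
$\sum_k\sqrt{\alpha_k}<\infty$.
\end{assumption}

\begin{lemma}[{Rockafellar~\cite{Rock}; see also~\cite[Lemmas 1 and 3]{AAS}}]\label{le:rock}
The vector $\pi_\rho(\lambda;\theta)\triangleq[\lambda+\rho h(x;\theta)]_+$ is the same for all minimizers $x$ of $\cL_\rho(\cdot,\lambda;\theta)$ over $X$. It is nonexpansive in $\lambda$, and $\pi_\rho(\mu;\theta^*)=\mu$ for $\mu\in\Lambda$. In Algorithm~1, $\|\lambda_{k+1}-\pi_\rho(\lambda_k;\theta_k)\|\le\sqrt{2\rho\alpha_k}$.
\end{lemma}

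Assumptions~\ref{as:1}--\ref{as:3} are in force from now on. The almost sure statements below hold simultaneously for all choices of $x_k$ in Step~1. For statements about distributions, these choices are taken to be measurable.

\section{Analysis of the multiplier sequence}\label{sec:main}
Let $P$ be the orthogonal projection onto $V$, and put
\[
M\triangleq\rho PJ,\qquad w_k\triangleq Me_k\in V .
\]
By Assumption~\ref{as:1}(iv), $M$ maps $\R^d$ onto $V$. Hence the covariance lower bounds of Lemma~\ref{le:gauss} carry over to $w_k$ and to its projections onto subspaces of $V$.

We first show that, over windows of length $2T_k$, the multipliers follow the recursion $y\mapsto\Pi_\Lambda(y+w_k)$. This requires an error bound of a standard type (cf.~\cite{HG}), which we prove under our hypotheses.

\begin{lemma}\label{le:eb}
For each $R>0$ there is a constant $C$ with the following property. If $x\in X$, $\|\lambda\|\le R$, and
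\[
-\nabla f(x;\theta^*)-A(\theta^*)^\top\lambda-a\in N_X(x),\qquad 0\le\lambda\perp h(x;\theta^*)+q\le0,
\]
then $\|x-x^*\|+d_\Lambda(\lambda)\le C(\|a\|+\|q\|)$.
\end{lemma}

\begin{proof}
We suppress $\theta^*$. Suppose the claim fails, and take a sequence of quadruples $(x,\lambda,a,q)$ along which $(\|a\|+\|q\|)/(\|x-x^*\|+d_\Lambda(\lambda))\to0$. Then $(a,q)\to0$. Passing to a subsequence, we may assume that $(x,\lambda)$ converges and that the set $\mathcal I$ of active inequalities in the system $x\in X$, $h(x)+q\le0$ is constant. The limit is a KKT pair. So $x\to x^*$, and the unperturbed inequalities in $\mathcal I$ are active at $x^*$.

By Hoffman's error bound for linear systems~\cite{Hoffman}, there is a feasible $x'$ at which these inequalities are active and $\|x-x'\|\le C\|q\|$. The vector $\nabla f(x)+a$ lies in the span of their normals, so it is orthogonal to $x'-x^*$. Therefore
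\[
c\|x'-x^*\|^2\le\ip{\nabla f(x')}{x'-x^*}=\ip{\nabla f(x')-\nabla f(x)-a}{x'-x^*},
\]
which gives $\|x-x^*\|\le C(\|a\|+\|q\|)$.

Now $\mu\in\Lambda$ if and only if, for some $\nu$,
\[
\mu\ge0,\qquad \ip{\mu}{h(x^*)}=0,\qquad \nu\in N_X(x^*),\qquad \nabla f(x^*)+A^\top\mu+\nu=0 .
\]
The pair $(\lambda,-\nabla f(x)-A^\top\lambda-a)$ satisfies the first three conditions and violates the last by at most $C\|x-x^*\|+\|a\|$. Hoffman's bound gives $d_\Lambda(\lambda)\le C(\|a\|+\|q\|)$, a contradiction.
\end{proof}

\begin{proposition}[\bf Reduction to a recursion on $\Lambda$]\label{pr:red}
For each $k$, define $y^k_0=\Pi_\Lambda\lambda_k$ and $y^k_{i+1}=\Pi_\Lambda(y^k_i+w_{k+i})$. Almost surely, $x_k\to x^*$ and
\begin{equation}\label{eq:shadow}
\lim_{k\to\infty}\ \max_{0\le i\le2T_k}\|\lambda_{k+i}-y_i^k\|=0 .
\end{equation}
\end{proposition}

\begin{proof}
Fix a path on which Assumption~\ref{as:2} and Lemma~\ref{le:gauss}(iii) hold, so that $\theta_k-\theta^*=O(\eps_k)$. Suppose first that the subproblems are solved exactly from some index on. Write $A_k=A(\theta_k)$. For large $k$,
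\begin{equation}\label{eq:opt}
-\nabla f(x_k;\theta_k)-A_k^\top\lambda_{k+1}\in N_X(x_k),\qquad
0\le\lambda_{k+1}\perp h(x_k;\theta_k)-\tfrac1\rho(\lambda_{k+1}-\lambda_k)\le0 .
\end{equation}
Hence, for all $x\in X$ and $\mu\ge0$,
\begin{align}
\tfrac1\rho\ip{\lambda_{k+1}-\lambda_k}{\lambda_{k+1}-\mu}&\le\ip{h(x_k;\theta_k)}{\lambda_{k+1}-\mu}\notag\\
&\le\ip{h(x;\theta_k)}{\lambda_{k+1}-\mu}-\ip{\nabla f(x_k;\theta_k)+A_k^\top\mu}{x_k-x}.\label{eq:basic}
\end{align}

\noindent{\bf Boundedness.} With $x=\hat x$ and $\mu=0$, the right side of~\eqref{eq:basic} is at most $C-c\|\lambda_{k+1}\|$ for large $k$. Thus $\|\lambda_{k+1}\|\le\max\{\|\lambda_k\|,C/c\}$, and $\{\lambda_k\}$ is bounded.

\smallskip\noindent{\bf Distance to $\Lambda$.} Take $x=x^*$ and $\mu\in\Lambda$. Then $\ip{h(x^*;\theta^*)}{\lambda_{k+1}-\mu}\le0$. Since $x^*$ minimizes the convex Lagrangian at $\mu$, we also have $\ip{\nabla f(x_k;\theta^*)+A(\theta^*)^\top\mu}{x_k-x^*}\ge0$. With $u_k\triangleq h(x^*;\theta_k)-h(x^*;\theta^*)$, inequality~\eqref{eq:basic} gives
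\begin{equation}\label{eq:vi0}
\ip{\lambda_{k+1}-\lambda_k-\rho u_k}{\lambda_{k+1}-\mu}\le C\eps_k\|x_k-x^*\|\qquad\text{for all }\mu\in\Lambda .
\end{equation}
Put $d_k=d_\Lambda(\lambda_k)$ and $s_k=\|\lambda_{k+1}-\lambda_k\|$. Lemma~\ref{le:eb}, applied to~\eqref{eq:opt}, yields
\begin{equation}\label{eq:eb}
\|x_k-x^*\|+d_{k+1}\le C(s_k+\eps_k).
\end{equation}
Taking $\mu=\Pi_\Lambda\lambda_k$ in~\eqref{eq:vi0}, we obtain $d_{k+1}^2+s_k^2\le d_k^2+C\eps_k(s_k+d_k+\eps_k)$, and so
\[
d_{k+1}^2+\tfrac12s_k^2\le(d_k+C\eps_k)^2 .
\]
Combined with~\eqref{eq:eb}, this gives $(1+c)d_{k+1}\le d_k+C\eps_k$. Since $\eps_{k+1}/\eps_k\to1$, it follows that $d_k=O(\eps_k)$. Then $s_k$ and $\|x_k-x^*\|$ are $O(\eps_k)$ as well.

\smallskip\noindent{\bf Motion along $\Lambda$.} We have $u_k=Je_k+o(1/T_k)$. The vector $\rho Je_k-w_k$ is orthogonal to $V$, so its inner product with $\lambda_{k+1}-\mu$ is $O(\eps_kd_{k+1})$. As $\eps_k^2=o(1/T_k)$, inequality~\eqref{eq:vi0} becomes
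\begin{equation}\label{eq:vi}
\ip{\lambda_{k+1}-\lambda_k-w_k}{\lambda_{k+1}-\mu}\le o(1/T_k)\qquad\text{uniformly in }\mu\in\Lambda .
\end{equation}
Let $a_i=\lambda_{k+i}-y^k_i$. The vector $y^k_i+w_{k+i}-y^k_{i+1}$ lies in $N_\Lambda(y^k_{i+1})$ and has norm at most $\|w_{k+i}\|$. Its inner product with $a_{i+1}$ is therefore at most $\|w_{k+i}\|d_{k+i+1}=o(1/T_k)$. Add this to~\eqref{eq:vi} at index $k+i$ with $\mu=y^k_{i+1}$. The result is $\ip{a_{i+1}-a_i}{a_{i+1}}\le o(1/T_k)$, so $\|a_{i+1}\|^2\le\|a_i\|^2+o(1/T_k)$. Summing over $i$ and using $\|a_0\|=d_k\to0$ proves~\eqref{eq:shadow}.

\smallskip\noindent{\bf Inexact subproblems.} By Lemma~\ref{le:rock}, $\{\lambda_k\}_{k\ge N}$ stays within $\sum_{i\ge N}\sqrt{2\rho\alpha_i}$ of the exact trajectory that starts from $\lambda_N$ at time $N$. Projections are nonexpansive, so the corresponding points $y_i^k$ differ by no more than this amount. Letting $N\to\infty$ proves~\eqref{eq:shadow} in general. Finally, let $(x,\mu)$ be a limit point of the bounded sequence $(x_k,\lambda_k)$. Then $\mu\in\Lambda$, and $x$ minimizes $\cL_\rho(\cdot,\mu;\theta^*)$ over $X$. Since $\pi_\rho(\mu;\theta^*)=\mu$, the conditions~\eqref{eq:opt} for this subproblem say that $(x,\mu)$ is a KKT pair. Hence $x=x^*$.
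\end{proof}

For $y,\mu\in\Lambda$ and $y^+=\Pi_\Lambda(y+u)$, we will use the projection inequality $\ip{y^+-y-u}{y^+-\mu}\le0$ and its equivalent form
\begin{equation}\label{eq:proj}
\|y^+-\mu\|^2\le\|y-\mu\|^2-\|y^+-y\|^2+2\ip{u}{y^+-\mu}.
\end{equation}
Define $\gap(w,y)\triangleq\max_{\mu\in\Lambda}\ip{w}{\mu-y}$. The next lemma shows that every late multiplier is close to a near-maximizer of $\ip{w_k}{\cdot}$ over $\Lambda$.

\begin{lemma}\label{le:gap}
Almost surely, there are points $z_k\in\Lambda$ such that $\|\lambda_k-z_k\|\to0$ and $\gap(w_k,z_k)=O(T_k^{-1}\log^2k)$.
\end{lemma}

\begin{proof}
Let $T=T_k$, $l=k-T$, $y_i=y_i^l$ and $z_k=y_T$. For large $k$ we have $T\le2T_l$. Thus $\|\lambda_k-z_k\|\to0$ by~\eqref{eq:shadow}, and $\delta\triangleq\max_{0\le i\le T}\|w_{l+i}-w_k\|=O(T^{-1}\log k)$ by Lemma~\ref{le:gauss}(iii).

Sum~\eqref{eq:proj} over the window, with $\mu$ a maximizer of $\ip{w_k}{\cdot}$. This gives $\gap(w_k,y_i)\le D^2/(2T)+D\delta$ for some $1\le i\le T$. Next,~\eqref{eq:proj} with $\mu=y_i$ shows that, at every step,
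\[
\ip{w_k}{y_{i+1}-y_i}\ge\|y_{i+1}-y_i\|^2-\delta\|y_{i+1}-y_i\|\ge-\delta^2/4 .
\]
Hence $\gap(w_k,y_T)\le D^2/(2T)+D\delta+T\delta^2/4=O(T^{-1}\log^2k)$.
\end{proof}

We can now prove the main result. The idea is that $\lambda_k$ visits the relative interior of a face only when the component of $w_k$ along that face drops from its usual size $k^{-\gamma/2}$ to about $k^{-2\gamma/3}$. Whether this happens infinitely often is a rate-of-escape question of the kind studied by Dvoretzky and Erd\H os~\cite{DE}.

\begin{theorem}[\bf Limit points of the multipliers]\label{th:skel}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. Almost surely, the set of limit points of $\{\lambda_k\}$ is the union of the faces of $\Lambda$ of dimension at most $j^*\triangleq\lfloor6/\gamma\rfloor-4$.
\end{theorem}

\begin{proof}
All limit points lie in $\Lambda$ by Proposition~\ref{pr:red}. Since $j^*\ge2$ and every vertex belongs to an edge, it suffices to consider a face $F$ of dimension $j\ge1$. Let $P_F$ be the orthogonal projection onto $V_F\triangleq\operatorname{span}(F-F)$.

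Define $k_1=l_0$ and $k_{r+1}=k_r+2T_{k_r}$. Then $k_r\asymp r^{3/(3-2\gamma)}$, where $\asymp$ denotes equality up to constant factors. Consequently
\begin{equation}\label{eq:pr}
p_r\triangleq k_r^{-j\gamma/6}\asymp r^{-j\gamma/(6-4\gamma)} .
\end{equation}
The exponent $j\gamma/(6-4\gamma)$ is at most $1$ if and only if $j\le j^*$.

\smallskip\noindent{\bf Proof that large faces are avoided.} Let $j>j^*$. Suppose that a point $z$ in the relative interior of $F$ is a limit point, so that $z_k\to z$ along a subsequence. The constraints of $\Lambda$ that are active at $z$ are constant along $V_F$, and the others are slack near $z$. So there is $t>0$ such that, far along the subsequence, $z_k+u\in\Lambda$ for all $u\in V_F$ with $\|u\|\le t$. It follows that
\[
t\|P_Fw_k\|\le\gap(w_k,z_k)=O(T_k^{-1}\log^2k)
\]
for infinitely many $k$. By Lemma~\ref{le:gauss}(iii), $\|P_Fw_{k_r}\|\le T_{k_r}^{-1}\log^3k_r$ for infinitely many $r$.

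By Lemma~\ref{le:gauss}(i), the vectors $k^{\gamma/2}P_Fw_k$ have uniformly bounded densities on $V_F$. So the last inequality has probability $O(p_r\log^{3j}k_r)$, which is summable by~\eqref{eq:pr}. By the Borel--Cantelli lemma, the relative interior of $F$ almost surely contains no limit point.

\smallskip\noindent{\bf Proof that small faces are filled.} Let $j\le j^*$, $z\in F$ and $\delta>0$. We show that, almost surely,
\begin{equation}\label{eq:goal}
\liminf_k\|\lambda_k-z\|^2\le\delta(D^2/2+8D).
\end{equation}
Applying this to a countable dense set of points $z$ and a sequence $\delta\downarrow0$ then completes the proof.

Let $W$ be the orthogonal complement of $V_F$ in $V$, and let
\[
Q\triangleq\{\nu\in W:\ \ip{\nu}{y-\mu}\le0\text{ for all }y\in\Lambda,\ \mu\in F\}
\]
be the normal cone of $F$. It has nonempty interior in $W$. Fix a closed ball $K$ of positive radius in that interior. If $F=\Lambda$, take $K=Q=W=\{0\}$.

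\smallskip\noindent\emph{Step 1: the force along $F$ is small infinitely often.} Consider the events
\[
E_r\triangleq\big\{\|P_Fw_{k_r}\|\le\delta/T_{k_r},\quad k_r^{\gamma/2}(I-P_F)w_{k_r}\in K\big\}.
\]
The event $E_r$ requires $k_r^{\gamma/2}w_{k_r}$ to lie in a uniformly bounded subset of $V$ of volume $\asymp p_r$. Fix $l$ and condition on $\cF_l$. By Lemma~\ref{le:gauss}(i),
\[
cp_r\le\PP(E_r\mid\cF_l)\le Cp_r\qquad\text{for all large }r,
\]
where $c$ and $C$ are deterministic and independent of $l$.

For $r<s$, at least half of the indices $t\in[r,s-1]$ satisfy $t\ge s/2$, so $k_s-k_r\ge c(s-r)T_{k_s}$. Using only the first condition in $E_s$, we obtain from Lemma~\ref{le:gauss}(ii) that
\[
\PP(E_s\mid\cF_{k_r})\le Cp_s\Big(1+\Big(\frac{k_s^\gamma}{k_s-k_r}\Big)^{j/2}\Big)\le C\big(p_s+(s-r)^{-j/2}\big)\le C(p_s+p_{s-r}).
\]
The second inequality uses $p_sk_s^{j\gamma/2}\asymp T_{k_s}^{j/2}$. The third uses~\eqref{eq:pr} and $\gamma/(6-4\gamma)\le\frac12$.

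Let $S_R=\sum_{r\le R}p_r$, which tends to infinity. After discarding finitely many events, we have for large $R$
\[
\sum_{r\le R}\PP(E_r\mid\cF_l)\ge cS_R,\qquad \sum_{r,s\le R}\PP(E_r\cap E_s\mid\cF_l)\le CS_R^2 .
\]
When the first sum diverges, the Kochen--Stone inequality~\cite{KS} bounds the probability that infinitely many events occur from below by the upper limit of the square of the first sum divided by the second. Hence $\PP(E_r\text{ i.o.}\mid\cF_l)\ge c^2/C$ for every $l$. By L\'evy's zero--one law, $\PP(E_r\text{ i.o.})=1$.

\smallskip\noindent\emph{Step 2: the noise then follows a prescribed profile.} Choose a vertex $v$ of $F$. A large multiple $a\in V$ of a vector exposing $v$ in the polytope $\Lambda$ satisfies
\begin{equation}\label{eq:expose}
\ip{a}{y-v}\le-\|y-v\|^2/\delta\qquad\text{for all }y\in\Lambda .
\end{equation}
Let $\varphi=P_Fa$ on $[0,1)$ and $\varphi=z-v$ on $[1,2]$. With $k=k_r$ and $T=T_k$, define
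\[
B^r_t\triangleq T\sum_{s=k+1}^{k+\lfloor tT\rfloor}\eta_sP_FM\xi_s,\qquad
E_r'\triangleq\Big\{\int_0^2\|B^r_t-\varphi(t)\|\,dt<\delta\Big\}.
\]
Since $T^3\eta_s^2\to1$ uniformly over the window, $B^r$ converges in law to a nondegenerate Brownian motion in $V_F$. Wiener measure has full support in $L^1$, so $\liminf_r\PP(E_r')>0$. The event $E_r'$ belongs to $\cF_{k_{r+1}}$ and is independent of $\cF_{k_r}$. By Step~1, $\sum_r\PP(E_r\cap E_r'\mid\cF_{k_r})=\infty$ almost surely. The conditional Borel--Cantelli lemma shows that $E_r\cap E_r'$ occurs infinitely often.

\smallskip\noindent\emph{Step 3: this profile steers the multiplier to $z$.} Take a large $r$ for which $E_r\cap E_r'$ occurs, and write $y_i=y_i^k$. Decompose
\[
Tw_{k+i}=\begin{cases}a+\nu_i+\Delta_i,&0\le i<T,\\ z-v+\nu_i+\Delta_i,&T\le i<2T,\end{cases}\qquad \nu_i\in W,\quad \Delta_i\in V_F .
\]
By Lemma~\ref{le:gauss}(iii), $\Delta_i=TP_Fw_k+B^r_{i/T}-\varphi(i/T)+o(1)$ uniformly in $i$. Hence
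\[
\frac1T\sum_{i<2T}\|\Delta_i\|\le2\delta+\delta+o(1)\le4\delta .
\]
By the same lemma, $k^{\gamma/2}\nu_i/T$ lies within $O(k^{-\gamma/6}\log k)$ of $K$. So $\nu_i\in Q$ for all $i<2T$.

For $i<T$, inequalities~\eqref{eq:proj} and~\eqref{eq:expose} give
\[
\Big(1+\frac{2}{\delta T}\Big)\|y_{i+1}-v\|^2\le\|y_i-v\|^2+\frac{2D}{T}\|\Delta_i\| .
\]
Since $(1+\frac2{\delta T})^T\ge2/\delta$, we get $\|y_T-v\|^2\le\delta D^2/2+\frac{2D}T\sum_{i<T}\|\Delta_i\|$.

For $T\le i\le2T$, let $\mu_i=v+\frac{i-T}{T}(z-v)\in F$ and $\tilde y_i=y_i-\mu_i$. For $T\le i<2T$, the projection inequality with $\mu=\mu_{i+1}$ gives
\[
\ip{\tilde y_{i+1}-\tilde y_i}{\tilde y_{i+1}}\le\tfrac1T\ip{\nu_i+\Delta_i}{\tilde y_{i+1}}\le\tfrac DT\|\Delta_i\| .
\]
Thus $\|\tilde y_{i+1}\|^2\le\|\tilde y_i\|^2+\frac{2D}T\|\Delta_i\|$. Combining the two halves of the window yields $\|y_{2T}-z\|^2\le\delta D^2/2+8D\delta$. Together with~\eqref{eq:shadow}, this proves~\eqref{eq:goal}.
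\end{proof}

\noindent{\bf Remark:} The critical dimension $j^*$ equals $2$ for $\gamma\in(6/7,1]$. It equals $4$, $5$ and $8$ for $\gamma=3/4$, $2/3$ and $1/2$, respectively. In particular, $\{\lambda_k\}$ almost surely fails to converge, for every $\gamma$.

\smallskip
We turn to the averages. Let $v(w)$ be the vertex of $\Lambda$ that maximizes $\ip{w}{\cdot}$, with ties broken by a fixed order. The next lemma shows that the excursions away from the vertices in Theorem~\ref{th:skel} are too rare to affect averages.

\begin{lemma}\label{le:vertex}
Almost surely,
\[
\frac1k\sum_{i\le k}\|\lambda_i-v(w_i)\|\to0\qquad\text{and}\qquad\frac1{\log k}\sum_{i\le k}\frac{\|\lambda_i-v(w_i)\|}{i}\to0 .
\]
\end{lemma}

\begin{proof}
Let $\chi_k$ be the indicator of the event that $|\ip{w_k}{v-v'}|\le k^{-7\gamma/12}$ for some distinct vertices $v,v'$. By Lemma~\ref{le:gauss}(i), $\E\chi_k=O(k^{-\gamma/12})$, so $\sum_k\chi_k/k<\infty$ almost surely. If $\chi_k=0$, write $z_k$ as a convex combination of vertices. The total weight of the vertices other than $v(w_k)$ is at most $k^{7\gamma/12}\gap(w_k,z_k)$, which tends to zero by Lemma~\ref{le:gap}. Thus $\|\lambda_k-v(w_k)\|\le D\chi_k+o(1)$. Both claims follow, the first by Kronecker's lemma.
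\end{proof}

Define
\[
\lambda^\circ\triangleq\E\,v(Z),\qquad Z\sim\mathcal N(0,PJ\Gamma J^\top P).
\]
This is the Steiner point~\cite{Schneider} of $\Lambda$ for the inner product $\ip{u}{J\Gamma J^\top u'}$ on $V$. Every vertex has positive weight in it, so $\lambda^\circ$ lies in the relative interior of $\Lambda$. It does not depend on $\rho$, $\lambda_0$ or $\{\alpha_k\}$. The logarithmic weights in the next theorem are borrowed from the theorem of Erd\H os and Hunt~\cite{EH} on the signs of a random walk.

\begin{theorem}[\bf Selection of the Steiner point]\label{th:steiner}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. If $\gamma<1$, then $\bar\lambda_k\to\lambda^\circ$ almost surely. If $\gamma=1$, then $\frac1{\log k}\sum_{i\le k}\lambda_i/i\to\lambda^\circ$ almost surely.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:vertex}, we may replace $\lambda_k$ by $v(w_k)$. The map $v$ is bounded, invariant under positive scaling and continuous almost everywhere on $V$. So Lemma~\ref{le:gauss}(i) gives $\E v(w_k)\to\lambda^\circ$. It remains to control the fluctuations of a fixed coordinate $Y_k$ of $v(w_k)$.

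Let $l\ge l_0$ and $k-l\ge k^\gamma/2$. The total variation distance between $\mathcal N(\Phi_{k,l}e_l,\Gamma_{k,l})$ and $\mathcal N(0,\Gamma_{k,l})$ is at most $\|\Gamma_{k,l}^{-1/2}\Phi_{k,l}e_l\|$. By Lemma~\ref{le:gauss}(ii), $\E[Y_k\mid\cF_l]$ therefore differs from a constant by at most $Ck^{\gamma/2}\|\Phi_{k,l}\|\|e_l\|$. Since $\E\|e_l\|=O(l^{-\gamma/2})$,
\begin{equation}\label{eq:cov}
|\Cov(Y_l,Y_k)|\le C(k/l)^{\gamma/2}\|\Phi_{k,l}\| .
\end{equation}

Suppose $\gamma<1$, and fix $\gamma'\in(\gamma,1)$. By~\eqref{eq:Phi} and~\eqref{eq:cov}, pairs $l_0\le l<k\le N$ with $k-l\ge N^{\gamma'}$ have covariance $O(N\exp(-\kappa N^{\gamma'-\gamma}))$. There are only $O(N^{1+\gamma'})$ other pairs. So $\frac1N\sum_{k\le N}Y_k$ has variance $O(N^{\gamma'-1})$. This is summable along $N=r^q$, for an integer $q>1/(1-\gamma')$.

Suppose $\gamma=1$. Then $\kappa>2/3$, so~\eqref{eq:Phi} and~\eqref{eq:cov} give $|\Cov(Y_l,Y_k)|\le C(l/k)^{1/6}$ for $k\ge2l$. The same bound is trivial for $l\le k<2l$. So $\frac1{\log N}\sum_{k\le N}Y_k/k$ has variance $O(1/\log N)$. This is summable along $N=2^{r^2}$.

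In both cases, Chebyshev's inequality and the Borel--Cantelli lemma give almost sure convergence along the subsequence. The $Y_k$ are bounded and the ratio of consecutive normalizing factors tends to one, so the whole sequence converges.
\end{proof}

The last result shows that, for sample means, the logarithmic weights cannot be replaced by the uniform weights used in~\cite{AAS}.

\begin{theorem}[\bf Arcsine law for the averaged multipliers]\label{th:arcsine}
Let Assumptions~\ref{as:1}--\ref{as:3} hold with $\gamma=1$ and $H=I$. Let $B$ be a Brownian motion in $V$ with covariance $PJ\Sigma J^\top P$.
\begin{enumerate}
\item[(i)] The averages $\bar\lambda_k$ converge in distribution to $\int_0^1v(B_t)\,dt$. If $\Lambda$ is a segment $[v_0,v_1]$, this limit is $v_0+U(v_1-v_0)$, where $\PP(U\le t)=\frac2\pi\arcsin\sqrt t$ for $t\in[0,1]$.
\item[(ii)] Almost surely, the set of limit points of $\{\bar\lambda_k\}$ is all of $\Lambda$.
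\end{enumerate}
\end{theorem}

\begin{proof}
Here $e_k=\frac1k\sum_{i\le k}\xi_i$. By Lemma~\ref{le:vertex} and the scale invariance of $v$, we may replace $\bar\lambda_k$ by
\[
\bar v_k\triangleq\frac1k\sum_{i\le k}v\big(PJ(\xi_1+\dots+\xi_i)\big).
\]

(i) By Brownian scaling, $\bar v_k$ has the law of $\frac1k\sum_{i\le k}v(B_{i/k})$. The discontinuities of $v$ lie in finitely many hyperplanes of $V$, in which $B$ almost surely spends zero time. So $t\mapsto v(B_t)$ is almost surely Riemann integrable, and these sums converge to its integral. For a segment, $U$ is the time in $[0,1]$ during which $\ip{B_t}{v_1-v_0}>0$. Its distribution is L\'evy's arcsine law~\cite{Levy}.

(ii) Fix $\delta>0$ and $\mu\in\Lambda$, and write $\mu=\sum_it_iv_i$ as a convex combination of vertices. Choose a step function $\varphi:[0,1]\to V$ whose value on an interval of length $t_i$ is a vector exposing $v_i$. The map $v$ is constant near each of these values. So if $\int_0^1\|B_t-\varphi(t)\|\,dt$ is small enough, then $\|\int_0^1v(B_t)\,dt-\mu\|<\delta$. This event has positive probability.

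By (i), $\liminf_k\PP(\|\bar v_k-\mu\|<\delta)>0$. Hence the event $\{\liminf_k\|\bar v_k-\mu\|\le\delta\}$ has positive probability. It is invariant under finite permutations of the $\xi_i$, so it has probability one by the Hewitt--Savage law. Let $\mu$ range over a countable dense subset of $\Lambda$ and let $\delta\downarrow0$. Since $\bar v_k\in\Lambda$, the claim follows.
\end{proof}

\section{Conclusion}\label{sec:con}
We have examined the constant-penalty augmented Lagrangian scheme when the constraints are learnt from noisy streaming data and the multipliers are not unique. The decisions converge, but the multipliers do not. We obtained (i) their exact limit set, a skeleton of the multiplier polytope whose dimension is set by the learning exponent; (ii) convergence of suitable averages to a Steiner point; and (iii) an arcsine law, and almost sure divergence, for the uniform averages under sample means.

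The proofs use polyhedrality and uniqueness of the primal solution. Conic constraints, whose multiplier sets may be curved, and problems with several primal solutions are left open.

\end{document}
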